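# Worst-case storage capacity of a binary perceptron with non-monotonic transfer function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a perceptron with $N$ binary weights, random binary input patterns, and a fixed $\pm1$-valued transfer function with finitely many jumps. We prove that its capacity is one random label per weight if and only if its output is uncorrelated with every affine function of a Gaussian input field. For the reversed-wedge perceptron this singles out the width $a=\sqrt{2\ln2}$, at which the order-parameter equations of on-line learning stall, and proves a replica prediction of 1995. Our main result is that, under the same condition, the labels need not be random. For fixed $\alpha$ and $\epsilon$, with high probability, every labeling of every $(1-\epsilon)N$ out of $\alpha N$ patterns can be stored without error. If the transfer function and $N$ are also odd, the least training error for the worst labeling converges at every load to Shannon's rate–distortion bound. The proofs show that the weights exist and give no efficient algorithm for finding them.

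## I. Introduction

The power of a neural network is commonly measured in two ways. Its storage capacity is the number of patterns on which it can realize a *random* labeling. The Vapnik–Chervonenkis (VC) approach asks instead that the patterns be shattered, meaning that *every* labeling can be realized. The two answers generally differ: for a simple perceptron with $N$ real weights they are $2N$ and $N$ [1].

With binary weights, neither number can exceed $N$ to leading order. The simple perceptron falls short of this limit even for random labels. Its capacity, about $0.833N$, was predicted by Krauth and Mézard [2]. For Gaussian patterns it was established by Ding and Sun and by Huang under numerical conditions, whose verification has recently been reported by Shmalo [3].

A non-monotonic transfer function can change the picture. The standard example is the reversed wedge

$$T_a(v)={\rm sign}\,[v(a-v)(a+v)], \tag{1}$$

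which is a parity machine with three hidden units sharing one weight vector. Inoue, Nishimori and Kabashima [4] analyzed its on-line learning with real weights. They found that the Hebbian and perceptron rules reverse direction at $a_c=\sqrt{2\ln2}$, and that the optimized learning rate vanishes there. At the same width, Bex, Serneels and Van den Broeck [5] had predicted by the replica method that binary weights attain the full capacity $N$. Related predictions exist for the binary parity machine [6], and for lossy compression with an even transfer function [7].

The closest rigorous results concern symmetric perceptrons, whose capacity is accessible to the second moment method [8]. A variational formula is also now available for the positive-temperature free energy of binary perceptrons with Gaussian patterns and bounded potentials [9]. In these works the constraints are fixed independently of the patterns. Shattering by the simple binary perceptron has been studied by replica and numerical methods [10]. To our knowledge, no sharp threshold for shattering random binary patterns has been proved for a binary perceptron with a fixed transfer function.

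Here we determine exactly which step functions attain capacity $N$, and show that for all of them the shattering threshold is also $N$. The difficulty is that there are exponentially many labelings. A union bound requires a failure probability below $2^{-m}$ for $m$ patterns, far beyond what the second moment method supplies.

Section II defines the model and states the results. Section III treats a labeling fixed in advance, and Sec. IV passes to all labelings. Section V proves the converse, and Sec. VI determines the learning curve for a binary teacher. Section VII lists what remains open. One scalar inequality is proved in Appendix A.

## II. The model system and main results

Let $f:\mathbb R\to\{-1,+1\}$ be independent of $N$ and locally constant outside a finite set, whose points we call jumps. The weight vector is $\mathbf J\in\{-1,+1\}^N$. On input $\mathbf x$ the network outputs $f(u)$, where $u=\mathbf J\cdot\mathbf x/\sqrt N$. The patterns $\mathbf x^1,\dots,\mathbf x^m$ are independent and uniform on $\{-1,+1\}^N$, and $m=\lfloor\alpha N\rfloor$. "With high probability" means with probability tending to one as $N\to\infty$, all other parameters being fixed.

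Write $Dv$ for the standard Gaussian measure. We call $f$ **neutral** if

$$c_0\equiv\int Dv\,f(v)=0,\qquad c_1\equiv\int Dv\,v f(v)=0. \tag{2}$$

The reversed wedge has $c_0=0$ and $c_1=\sqrt{2/\pi}\,(1-2e^{-a^2/2})$, so it is neutral exactly at $a=a_c$. Another neutral function is ${\rm sign}(t-|v|)$, where $t=0.6744\ldots$ is the median of $|v|$.

The coefficient $c_1$ also governs the start of on-line learning. Consider a real-weight student of normalized length $l$, trained by a rule $\mathbf J\to\mathbf J+g(y,u)\mathbf x$. When its overlap $R$ with the teacher is zero, the order-parameter equation of Ref. [4] reduces to

$$\frac{dR}{d\alpha}=\frac{c_1}{2l}\int Du\,[g(1,u)-g(-1,u)]. \tag{3}$$

Thus $R=0$ is a fixed point of all these rules precisely when $c_1=0$.

For a labeling $\mathbf y\in\{-1,+1\}^m$, the least training error is

$$e(\mathbf y)=\min_{\mathbf J}\frac1m\,\#\{\mu:\ f(u^\mu)\ne y^\mu\}.$$

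Let $h_2$ be the binary entropy in bits. Put $e_*(\alpha)=0$ for $\alpha\le1$. For $\alpha>1$, let $e_*(\alpha)\in(0,1/2)$ solve $h_2(e_*)=1-1/\alpha$. This is Shannon's bound: $2^N$ Hamming balls of radius $em\le m/2$ contain at most $2^{N+mh_2(e)}$ strings. Hence any machine with $N$ binary parameters has $e(\mathbf y)\ge e_*(\alpha)-o(1)$ for almost all labelings.

**Theorem 1.** *Let $f$ be neutral, and fix $\alpha,\epsilon>0$. With high probability, every subset of at most $(1-\epsilon)N$ of the $m$ patterns is shattered.*

**Theorem 2.** *Let $f$ be neutral and odd, and let $N\to\infty$ through odd values. For every $\alpha>0$, $\max_{\mathbf y}e(\mathbf y)\to e_*(\alpha)$ in probability.*

**Theorem 3.** *Suppose $f$ is not neutral and the labels are uniform and independent of the patterns. For every $\alpha\ge1$ there is $\epsilon>0$ such that $e(\mathbf y)\ge e_*(\alpha)+\epsilon$ with high probability.*

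At $\alpha=1$, Theorem 3 shows that the first $\lfloor(1-\epsilon/2)N\rfloor$ labels cannot all be stored. The following three statements are therefore equivalent:

1. $f$ is neutral.
2. At every load $\alpha<1$, a random labeling can be stored with high probability.
3. At every load $\alpha<1$, all labelings can be stored with high probability.

Among odd transfer functions, perfect storage thus occurs exactly when the drift (3) vanishes for every rule.

Theorem 1 also shows that a neutral binary perceptron has VC dimension $(1-o(1))N$ on the hypercube. Applying it with extra patterns shows that, at load $\alpha<1$, every labeling has at least $2^{(1-\alpha-o(1))N}$ solutions.

For $\alpha>1$, no linear map from $N$ bits to $m$ bits over $\mathbb F_2$ has the property in Theorem 1 with $\epsilon<1/2$. By the Plotkin bound for the dual code, some set of at most $N/2+o(N)$ of its outputs is linearly dependent.

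## III. A labeling fixed in advance

### A. Generalization error against entropy

Let $c_k$ be the coefficients of $f$ in the orthonormal Hermite basis, so that $\sum_k c_k^2=1$. For standard Gaussians $u,v$ with correlation $R$, put

$$\kappa(R)=\mathbb E f(u)f(v)=\sum_kc_k^2R^k,\qquad E(R)=\frac{1-\kappa(R)}2 .$$

The function $E(R)$ is the generalization error at overlap $R$. Also put

$$h(R)=h_2\Big(\frac{1-R}2\Big),\qquad j(R)=1-h(R)=\frac1{\ln2}\sum_{k\ge1}\frac{R^{2k}}{2k(2k-1)}. \tag{4}$$

In dimension $n$, at most $2^{nh(R)}$ binary vectors have overlap $R=\mathbf J\cdot\mathbf J'/n$ with a given one.

**Lemma 1.** *If $f$ is neutral, then for $0\le R\le1$,*

$$\log_2[1+\kappa(R)]\le j(R). \tag{5}$$

*If $f$ is also odd, then*

$$\frac{2\kappa(R)}{1+\kappa(R)}\le j(R). \tag{6}$$

The proof is in Appendix A.

We use the central limit theorem in the following form. Let $u,u'$ be the fields, on a random binary pattern, of two binary vectors of dimension $n$ and overlap $R$. If $\psi$ is a step function with Hermite coefficients $b_k$, then

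$$\mathbb E\,\psi(u)\psi(u')=\sum_kb_k^2R^k+o(1),\quad\text{uniformly in }R. \tag{7}$$

Indeed, along any sequence on which $R$ converges, $(u,u')$ converges in law to the corresponding Gaussian pair. The limit gives no mass to the discontinuities, and the series is continuous on $[-1,1]$.

### B. Admissible target sets

Let $X$ be a uniform $m\times n$ sign matrix, with $m\le An$ for a constant $A\ge1$. Given $\mathcal C\subset\mathbb R^m$, call $\mathbf J\in\{-1,+1\}^n$ a *solution* if $X\mathbf J/\sqrt n\in\mathcal C$. Let $p$ be the probability that a given vector is a solution. Let $p(R)$ be the probability that two given vectors with overlap $R$ are both solutions.

A sequence of sets $\mathcal C$, indexed by $n$, is **admissible** if $p>0$ for large $n$ and, for some $\rho>0$,

$$p(R)\le p^2\,2^{(1-\rho)nj(R)+o(n)}\quad\text{uniformly in }R. \tag{8}$$

**Lemma 2.** *The following sets are admissible for any sequence of labelings $\mathbf y$.*

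*(a) Let $f$ be neutral, $\alpha_0<1$ and $m\le\alpha_0n$. Take $\mathcal C=\prod_\mu S_{y^\mu}$. Here $S_\pm$ are suitable compact sets, depending only on $f$ and $\alpha_0$, which contain no jump and on which $f=\pm1$.*

*(b) Let $f$ be neutral and odd, $n$ odd and $m=\lfloor\alpha n\rfloor$. Let $\epsilon>0$, and let $0<\theta<1$ satisfy $\alpha j(\theta)<1$. Take $\mathcal C$ to be the set of $\mathbf u$ such that at most $(1-\theta)m/2$ coordinates have $f(u^\mu)\ne y^\mu$, and at most $\epsilon m$ coordinates lie within $\eta$ of a jump. Here $\eta>0$ is small enough in terms of $f$ and $\epsilon$.*

*Proof.* (a) Each set $\{f=\pm1\}$ has Gaussian measure $1/2$ and first moment zero. Approximate it from inside by a finite union of compact intervals avoiding the jumps. The first moment of this union is small. If it is positive, make it zero by deleting all points above a suitable nonnegative level; treat a negative moment symmetrically. The deleted measure tends to zero with the moment. We obtain sets $S_\pm$ with first moment zero and with measures $s_\pm$ arbitrarily close to $1/2$.

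The function $\mathbf 1_{S_\pm}/s_\pm$ has Hermite coefficients $b_0=1$ and $b_1=0$, and is close to $1\pm f$ in $L^2(Dv)$. We may therefore assume that $\sum_{k\ge2}|b_k^2-c_k^2|\le\zeta$ for both signs, where $\alpha_0(1+2\zeta)<1$. By (7), each row contributes to $p(R)/p^2$ a factor at most

$$1+\kappa(|R|)+\zeta R^2+o(1).$$

By (5) and $j(R)\ge R^2/(2\ln2)$, the base-two logarithm of this factor is at most $(1+2\zeta)j(R)+o(1)$. This proves (8).

(b) First omit the condition on jumps. The signs $y^\mu f(u^\mu)$ are independent and uniform, so $p\ge2^{-mj(\theta)-o(m)}$.

We use two-function hypercontractivity [11]. If two uniform sign strings have independent coordinate pairs of correlation $k$, then the probability that they lie in prescribed sets, each of measure $p$, is at most $p^{2/(1+|k|)}$. Here $k=\kappa(R)+o(1)$ by (7). Hence (6) gives

$$p(R)/p^2\le p^{-2|k|/(1+|k|)}\le2^{\alpha j(\theta)\,nj(R)+o(n)},$$

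which is (8).

Conditional on all the signs, the fields are independent. Each lies within $\eta$ of a jump with conditional probability $O(\eta)+o(1)$. For small $\eta$, imposing the condition on jumps therefore multiplies $p$ by $1-o(1)$. It can only decrease $p(R)$. ∎

### C. Nearly orthogonal solutions

**Lemma 3.** *Let $\mathcal C$ be admissible and $\sigma>0$. With probability at least $2^{-o(n)}$, solutions exist and two independent uniformly chosen solutions have mean squared overlap at most $2\sigma^2$.*

*Proof.* Let $Z$ count the solutions, and let $Z_\sigma$ count ordered pairs of solutions with $|R|>\sigma$. Summing (8) over the $n+1$ possible overlaps gives

$$\mathbb EZ^2\le2^{o(n)}(\mathbb EZ)^2,\qquad \mathbb EZ_\sigma\le2^{-\rho nj(\sigma)+o(n)}(\mathbb EZ)^2 .$$

By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $2^{-o(n)}$. By Markov's inequality, $Z_\sigma>\sigma^2(\mathbb EZ)^2/4$ has exponentially small probability. When the first event occurs and the second does not, $Z_\sigma/Z^2\le\sigma^2$. ∎

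## IV. Labelings chosen after the patterns

The idea is that an event of probability $e^{-O(n)}$ can appreciably distort a random matrix in only boundedly many directions. Such a distortion cannot affect all members of a large, nearly orthogonal family of solutions. Nearly orthogonal replicas were used to strengthen concentration in Gaussian spin glasses by Subag and by Huang and Sellke [12]. For sign matrices we need a suitable measure of distance.

### A. A transport inequality for sign matrices

Write $\|M\|_F$ for the Frobenius norm. Write $\|M\|_4=[{\rm tr}(M^TM)^2]^{1/4}$ for the Schatten 4-norm, which is at most $\|M\|_F$. The proof below uses Marton's sequential coupling [13].

**Lemma 4.** *Let $m\le An$ and $A,L\ge1$. If two sets of $m\times n$ sign matrices each have probability at least $e^{-Ln}$, then they contain matrices $X$ and $X'$, respectively, with*

$$\|X-X'\|_4\le C(A,L)\sqrt n .$$

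*Proof.* Let $X$ be uniform on the first set. Order the entries, and let $b_e$ be the conditional mean of $X_e$ given the earlier entries. The chain rule for relative entropy and Pinsker's inequality give

$$\sum_e\mathbb E\,b_e^2\le2Ln. \tag{9}$$

Take independent variables $\omega_e$, uniform on $[-1,1]$. We can generate $X$ successively by $X_e={\rm sign}(\omega_e+b_e)$. The matrix with entries $U_e={\rm sign}(\omega_e)$ is uniform. Write

$$X-U=B+M,\qquad B=(b_e).$$

Given the past, $X_e\ne U_e$ with probability $|b_e|/2$. The entries of $M$ are thus martingale differences, with $|M_e|\le2$ and conditional variance at most $2|b_e|$.

Expand

$${\rm tr}(M^TM)^2=\sum_{\mu,\nu,i,k}M_{\mu i}M_{\mu k}M_{\nu k}M_{\nu i}.$$

If $\mu\ne\nu$ and $i\ne k$, the four entries are distinct. Conditioning on everything before the last of them shows that the term has mean zero. Consequently

$$\mathbb E\|M\|_4^4\le\sum_\ell\mathbb E\Big(\sum_{e\in\ell}M_e^2\Big)^2,$$

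where $\ell$ runs over all rows and all columns.

Split each $M_e^2$ into its conditional mean and a martingale difference. The first is at most $2|b_e|$, and the second has variance at most $4$. Therefore

$$\mathbb E\Big(\sum_{e\in\ell}M_e^2\Big)^2\le8|\ell|\sum_{e\in\ell}\mathbb E\,b_e^2+8|\ell| .$$

Using $|\ell|\le An$ and (9), we obtain $\mathbb E\|M\|_4^4\le48ALn^2$. Also $\mathbb E\|B\|_4\le\sqrt{2Ln}$ by (9). Thus $\mathbb E\|X-U\|_4=O(\sqrt n)$.

Generate $X'$, uniform on the second set, from the same variables $\omega_e$. The triangle inequality bounds $\mathbb E\|X-X'\|_4$, and some outcome does no worse than the mean. ∎

### B. Approximate solutions

**Proposition 5.** *Let $\mathcal C$ be admissible, and fix $\tau>0$ and $L\ge1$. For large $n$, with probability at least $1-e^{-Ln}$, some $\mathbf J\in\{-1,+1\}^n$ has $X\mathbf J/\sqrt n$ within Euclidean distance $\tau\sqrt n$ of a point of $\mathcal C$.*

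*Proof.* Suppose the matrices without such a vector have probability greater than $e^{-Ln}$. Let $C=C(A,L)$, and choose $\sigma$ with $\sqrt2\,\sigma C^2\le\tau^2$. By Lemma 4, some such matrix $X'$ and some matrix $X$ in the event of Lemma 3 satisfy $\|X-X'\|_4\le C\sqrt n$. Put $\Delta=X-X'$.

Let $\langle\cdot\rangle$ denote the average over the solutions for $X$, and put $\Sigma=\langle\mathbf J\mathbf J^T\rangle/n$. Then $\|\Sigma\|_F^2$ is the mean squared overlap of two solutions, so $\|\Sigma\|_F\le\sqrt2\,\sigma$. Hence

$$\frac1n\big\langle|\Delta\mathbf J|^2\big\rangle={\rm tr}(\Sigma\Delta^T\Delta)\le\|\Sigma\|_F\,\|\Delta\|_4^2\le\tau^2n .$$

Some solution for $X$ is therefore an approximate solution for $X'$, a contradiction. ∎

For the sets in Lemma 2, the conclusion is uniform in the labeling, since we may choose the worst labeling for each $n$. Because $L$ is arbitrary, we can now take a union bound over exponentially many labelings.

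### C. Loads above capacity

*Proof of Theorem 2.* The lower bound is the counting bound of Sec. II.

For the upper bound, take $\epsilon>0$ small and define $\theta$ by $(1-\theta)/2=e_*(\alpha)+\epsilon$. Then $\alpha j(\theta)<1$. Apply Proposition 5 to the sets in Lemma 2(b), with $n=N$ and $L>\alpha\ln2$. With high probability, every labeling admits a vector $\mathbf J$ whose fields are within distance $\tau\sqrt N$ of some $\mathbf u'\in\mathcal C$.

The output at coordinate $\mu$ can differ from $f(u'^\mu)$ only if $u'^\mu$ is within $\eta$ of a jump, or $|u^\mu-u'^\mu|>\eta$. The number of errors is therefore at most

$$[e_*(\alpha)+2\epsilon]\,m+\tau^2N/\eta^2 .$$

Let first $\tau$, and then $\epsilon$, tend to zero. ∎

### D. Removing the last errors

Below capacity we keep a small fraction of the weights in reserve. The next lemma shows that they can correct any small residual.

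**Lemma 6.** *Fix $\alpha\ge1$ and $\eta>0$. Let $\delta>0$ be sufficiently small, and let $Y$ be a uniform $m\times k$ sign matrix with $m=\lfloor\alpha N\rfloor$ and $k=\lceil\delta N\rceil$. For every $\beta>0$ there is $\tau>0$ such that, for large $N$, the following holds with probability at least $1-\beta$. For every $\mathbf r\in\mathbb R^m$ with $|\mathbf r|\le\tau\sqrt N$, some $\mathbf K\in\{-1,+1\}^k$ satisfies*

$$\|Y\mathbf K/\sqrt N-\mathbf r\|_\infty\le\eta .$$

*Proof.* We first find a fractional vector. The convex set

$$\frac1{\sqrt N}\,Y[-1,1]^k+\frac\eta2\,[-1,1]^m$$

has support function $\|Y^T\lambda\|_1/\sqrt N+\eta\|\lambda\|_1/2$. It therefore contains the ball of radius $\tau\sqrt N$ provided that

$$\|Y^T\lambda\|_1\ge\tau N\quad\text{on}\quad\Lambda=\{\lambda:\ |\lambda|=1,\ \|\lambda\|_1\le2\tau\sqrt N/\eta\}. \tag{10}$$

For a unit vector $\lambda$, Khintchine's inequality gives $\mathbb E\|Y^T\lambda\|_1\ge k/\sqrt3$. Let $\mathbf g$ be the sum of the columns of $Y$ divided by $\sqrt k$. The symmetrization and contraction inequalities [14] give

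$$\mathbb E\sup_\Lambda\Big|\|Y^T\lambda\|_1-\mathbb E\|Y^T\lambda\|_1\Big|\le4\sqrt k\;\mathbb E\sup_\Lambda|\mathbf g\cdot\lambda| .$$

Separate the coordinates of $\mathbf g$ with $|g_\mu|\le t$ from the rest. Since $\mathbb E[g_\mu^2;|g_\mu|>t]\le3/t^2$,

$$\mathbb E\sup_\Lambda|\mathbf g\cdot\lambda|\le\frac{2t\tau\sqrt N}{\eta}+\frac{\sqrt{3m}}t .$$

With $t=\tau^{-1/2}$, the expected maximal deviation is $O(\sqrt\tau\,N)$. For $\tau\le\delta/4$, Markov's inequality shows that (10) fails with probability $O(\sqrt\tau/\delta)$. This is below $\beta$ for small $\tau$.

It remains to round the fractional vector, and we use two results of discrepancy theory [15]. By Spencer's theorem, every $m\times k'$ sign matrix with $k'\le m$ maps some sign vector to a vector of maximum norm at most $C\sqrt{k'\ln(em/k')}$. By the theorem of Lovász, Spencer and Vesztergombi, any point of $[-1,1]^k$ can be rounded to a vertex while changing its image by at most twice the largest such bound over column submatrices.

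After division by $\sqrt N$, the rounding error is $O(\sqrt{\delta\ln(e\alpha/\delta)})$. This is at most $\eta/2$ for small $\delta$. ∎

*Proof of Theorem 1.* We may assume $\epsilon<1$ and, by adding patterns, $\alpha\ge1$. It suffices to consider subsets of size $m_0=\lfloor(1-\epsilon)N\rfloor$.

Take $S_\pm$ from Lemma 2(a) with $\alpha_0=1-\epsilon/2$. Choose $\eta>0$ so that $f=\pm1$ at all points within $2\eta$ of $S_\pm$. Choose $\delta$ small enough for Lemma 6 and so that, with $n=N-k$ and $N$ large,

$$m_0\le\alpha_0n,\qquad \big(1-\sqrt{n/N}\big)\max_{s\in S_+\cup S_-}|s|\le\eta .$$

Given $\beta>0$, take $\tau$ from Lemma 6.

Split the pattern matrix into its first $n$ columns $X$ and its last $k$ columns $Y$. There are at most $3^m$ labeled subsets $(I,\mathbf y)$. By Proposition 5 with $L$ large, the following holds with high probability for all of them with $|I|=m_0$. There are $\mathbf J\in\{-1,+1\}^n$ and points $s^\mu\in S_{y^\mu}$ such that

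$$\sum_{\mu\in I}\big[s^\mu-(X\mathbf J)^\mu/\sqrt n\big]^2\le\tau^2n .$$

Define

$$r^\mu=\sqrt{n/N}\,s^\mu-(X\mathbf J)^\mu/\sqrt N\quad(\mu\in I),\qquad r^\mu=0\quad(\mu\notin I).$$

Then $|\mathbf r|\le\tau\sqrt N$. On the event of Lemma 6, choose the corresponding $\mathbf K$. For $\mu\in I$, the field of the full weight vector $(\mathbf J,\mathbf K)$ is within $\eta$ of $\sqrt{n/N}\,s^\mu$, hence within $2\eta$ of $s^\mu$. Its output is therefore $y^\mu$.

The total failure probability is at most $\beta+o(1)$, and $\beta$ was arbitrary. ∎

## V. Transfer functions that are not neutral

We now prove Theorem 3. For $f={\rm sign}$, the fact that the capacity is strictly below one is due to Kim and Roche and to Talagrand [16]. We use a first moment restricted to data with typical Hebbian sums.

Let $P$ be the uniform law of patterns and labels. Define

$$\mathbf H_1=\sum_{\mu\le m/2}y^\mu\mathbf x^\mu,\qquad \mathbf H_2=\sum_{\mu>m/2}y^\mu\mathbf x^\mu,$$

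and let $\mathcal T$ be the event

$$\Big|\sum_\mu y^\mu\Big|\le N^{3/4},\qquad|\mathbf H_1|\le m,\qquad\mathbf H_1\cdot\mathbf H_2\le N^{7/4}.$$

Since $m\ge N$, Chebyshev's inequality gives $P(\mathcal T)\to1$.

Fix $\mathbf J$ and $0<\theta<1$. Let $Q$ be the law under which the examples are independent, each with density $1+\theta yf(u)$ relative to the uniform law. By symmetry among the coordinates and the central limit theorem,

$$\mathbb E_Q\,y=\theta[c_0+o(1)],\qquad\mathbb E_Q\,y\mathbf x=\theta[c_1+o(1)]\,\mathbf J/\sqrt N .$$

The density is at most $2$. Hence, under $Q$, each variable $y\,\mathbf w\cdot\mathbf x$ is sub-Gaussian with parameter $O(|\mathbf w|)$.

We claim that, for some $c=c(f)>0$ and all large $N$,

$$Q(\mathcal T)\le2e^{-c\theta^4m}. \tag{11}$$

If $c_0\ne0$, this follows from Hoeffding's inequality for $\sum_\mu y^\mu$. Otherwise we may assume $c_1>0$, replacing $f$ by $-f$ if necessary. By the sub-Gaussian form of Hoeffding's inequality,

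$$\mathbf J\cdot\mathbf H_1/\sqrt N\ge\theta c_1m/4$$

except with probability $e^{-c\theta^2m}$. Condition on a first half of the examples satisfying this inequality and $|\mathbf H_1|\le m$. Then $\mathbf H_1\cdot\mathbf H_2$ is a sum of at least $m/2$ independent terms. Each has mean at least $\theta^2c_1^2m/5$ and sub-Gaussian parameter $O(m)$. The sum therefore exceeds $N^{7/4}$ except with probability $e^{-c\theta^4m}$. This proves (11).

If $\mathbf J$ makes at most $(1-\theta)m/2$ errors, then $dQ/dP\ge2^{mj(\theta)}$. A union bound over $\mathbf J$ gives

$$P\big(\mathcal T\cap\{e(\mathbf y)\le(1-\theta)/2\}\big)\le2^{N-mj(\theta)+1}e^{-c\theta^4m}. \tag{12}$$

At $\theta_0=1-2e_*(\alpha)>0$ we have $\alpha j(\theta_0)=1$. By continuity, the right side of (12) is exponentially small for some $\theta<\theta_0$. Theorem 3 follows with $\epsilon=(\theta_0-\theta)/2$. ∎

## VI. Generalization from a binary teacher

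Inequality (5) also determines the off-line learning curve. For $T_{a_c}$ the threshold below was predicted in Ref. [5]. General variational formulas for Bayes-optimal errors were proved by Barbier *et al.* [17]; the argument here is direct.

**Theorem 4.** *Let $f$ be neutral, and let the labels be generated by a uniformly random teacher in $\{-1,+1\}^N$. If $\alpha<1$, every predictor has expected generalization error at least $1/2-o(1)$. If $\alpha>1$, then with high probability every binary student consistent with the examples has generalization error $o(1)$.*

*Proof.* Let $E_N(R)$ be the exact generalization error at overlap $R$. By (5), (7) and $\kappa(R)\le\kappa(|R|)$,

$$1-E_N(R)\le2^{-h(R)+o(1)}.$$

The expected number of consistent students at overlap $R$ is at most $2^{Nh(R)}[1-E_N(R)]^m$.

For $\alpha>1$, this is at most $2^{o(N)}[1-E_N(R)]^{m-N}$. With high probability, no consistent student has error above a given $\sigma>0$.

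For $\alpha<1$, the expected number of consistent students with $|R|>\sigma$ is at most $2^{(1-\alpha)Nh(\sigma)+o(N)}$, and $h(\sigma)<1$. The patterns partition weight space into at most $2^m$ cells. The teacher's cell therefore has at least $2^{N-m}/N$ elements with probability at least $1-1/N$. It follows that a posterior sample has overlap $R\to0$ with the teacher, in probability.

On a fresh input, the posterior mean of the label has second moment $\mathbb E[1-2E_N(R)]$. This tends to $\kappa(0)=0$, so the Bayes error tends to $1/2$. ∎

## VII. Conclusion

For step transfer functions and random binary patterns, two Gaussian integrals decide whether binary weights can be used at full capacity. When both vanish, choosing the labels adversarially costs nothing at leading order. For odd functions this remains true at every load. The width at which the reversed wedge gives on-line rules no initial drift is thus the only width at which it is an optimal binary memory.

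Several questions remain. We have not determined the size of the $o(N)$ gap in the shattering threshold, nor the threshold itself for functions that are not neutral. The proof of Theorem 2 does not cover all neutral functions, because (6) fails near $R=0$ for the even example in Sec. II. Finally, our arguments do not say how to find the weights efficiently.

## Appendix A: Proof of Lemma 1

Inequalities (5) and (6) are equivalent, respectively, to

$$\kappa\le2^j-1,\qquad \kappa\le\frac j{2-j}. \tag{A1}$$

Equivalently, $E\ge\varphi(h)$, with $\varphi(h)=1-2^{-h}$ and $\varphi(h)=h/(1+h)$, respectively. Both are equalities at $R=0$ and $R=1$.

**(I) The first two coefficients.** Let $t=0.6744\ldots$ be the median of $|v|$. Since $c_0=0$,

$$\sqrt2\,|c_2|\le\int Dv\,|v^2-t^2|=\frac{4te^{-t^2/2}}{\sqrt{2\pi}},\qquad\text{so}\quad c_2^2\le0.368. \tag{A2}$$

Next let $w(v)=\xi(v^2-\tfrac35)+\zeta(v^3-\tfrac95v)$. Neutrality gives $\int Dv\,fw=\sqrt2\,\xi c_2+\sqrt6\,\zeta c_3$. By Cauchy–Schwarz, the square of this integral is at most

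$$\int Dv\,e^{v^2/3}\int Dv\,w^2e^{-v^2/3}=\sqrt{\tfrac95}\,\Big[2\xi^2\big(\tfrac35\big)^2+6\zeta^2\big(\tfrac35\big)^3\Big].$$

Optimizing over $\xi$ and $\zeta$ yields

$$c_2^2+\tfrac53c_3^2\le\tfrac9{25}\sqrt{\tfrac95}<0.483. \tag{A3}$$

**(II) Doubling the angle.** Put $R=\cos\vartheta$. For independent standard Gaussians $g_1,g_2$, consider $g_1\cos k\vartheta+g_2\sin k\vartheta$ with $k=0,1,2$. If $f$ differs at the first and last of these, it differs on a consecutive pair. Thus

$$E(2R^2-1)\le2E(R). \tag{A4}$$

This is the subadditivity of rotation sensitivity of Kindler and O'Donnell [18].

**(III) The range $0\le R\le0.94$.** Put $R_0=0.94$ and $R_1=2R_0^2-1=0.7672$. Take $r=4$ in general and $r=5$ for odd $f$. With $b=\sum_{k\ge r}c_k^2R_0^{k-r}$, we have

$$\kappa(R)\le c_2^2R^2+c_3^2R^3+bR^r\qquad(0\le R\le R_0),$$

with equality at $R_0$. Substitute this in (A4), written as $2\kappa(R_0)-\kappa(R_1)\le1$. We obtain

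$$\kappa(R)\le c_2^2R^2+c_3^2R^3+\frac{1-w_2c_2^2-w_3c_3^2}{w_r}\,R^r, \tag{A5}$$

where $w_k=2R_0^k-R_1^k$. To four decimals, $w_2=1.1786$, $w_3=1.2096$, $w_4=1.2151$ and $w_5=1.2020$.

*General $f$.* In (A5), the coefficient of $c_3^2$ is nonnegative and no larger than that of $c_2^2$. Under (A2) and (A3), the right side is therefore largest at $c_2^2=0.368$, $c_3^2=0.069$. With $s=R^2$ and $R\le0.4+s/1.6$, this gives

$$\kappa(R)/R^2\le0.368+0.069R+0.398R^2\le0.396+0.442s .$$

By (4), $(2^j-1)/s$ is a power series in $s$ with nonnegative coefficients, and so is convex. At $s=0.64$ its value is $0.6952\ldots$ and its derivative is $0.4639\ldots$. Its tangent there lies above $0.398+0.463s$. This proves the first inequality in (A1) on this range.

*Odd $f$.* Now $c_2=0$, and $c_3^2\le0.29$ by (A3). The coefficient of $c_3^2$ in (A5) is again nonnegative, so

$$\kappa(R)/R^2\le F(R)\equiv0.29R+0.541R^3 .$$

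The function $G(R)=j/[(2-j)R^2]$ has a power series with nonnegative coefficients, and $G(R)\ge0.36+0.19R^2$. On $[0,0.7]$ this exceeds $0.203+0.379R^2\ge F(R)$.

For the remaining interval, $G(0.88)=0.6542\ldots$ and $G'(0.88)=1.422\ldots$. The tangent at $0.88$ exceeds $0.398$ at $R=0.7$ and $0.739$ at $R=0.94$, whereas $F(0.7)<0.389$ and $F(0.94)<0.722$. Since $F$ and $G$ are convex, $F\le G$ on $[0.7,0.94]$. This proves the second inequality in (A1) on this range.

**(IV) The range $0.94<R<1$.** Put $z=(1-R)/2<0.03$ and $\lambda=\ln(1/z)>3.5$. The overlap $R'=2R^2-1$ corresponds to $z'=4z(1-z)$. We have

$$h(R)\ln2\le z(\lambda+1),\qquad h(R')\ln2\ge z'\Big(\ln\frac1{z'}+1-z'\Big)\ge3.88\,z(\lambda-0.51).$$

Hence $h(R')\ge2.5\,h(R)$. Also $h(R)\le h_2(0.03)<0.2$.

Both functions $\varphi$ are increasing and satisfy $\varphi(2.5h)\ge2\varphi(h)$ for $0\le h\le0.2$. For $h/(1+h)$ this is immediate. For $1-2^{-h}$ it follows from $x^{2.5}\le2x-1$ on $[0.87,1]$, which holds by convexity and the endpoint values.

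By (A4), the inequality $E\ge\varphi(h)$ at $R'$ therefore implies the same inequality at $R$. Repeated doubling of the angle takes every $R\in(0.94,1)$ into the range covered by (III). This completes the proof. ∎

## References

[1] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).

[2] W. Krauth and M. Mézard, J. Phys. France **50**, 3057 (1989).

[3] J. Ding and N. Sun, *Capacity lower bound for the Ising perceptron*, STOC 2019; B. Huang, arXiv:2404.18902; Y. Shmalo, arXiv:2607.11010.

[4] J. Inoue, H. Nishimori and Y. Kabashima, *Generalization ability of a perceptron with non-monotonic transfer function*, arXiv preprint (May 1997).

[5] G. J. Bex, R. Serneels and C. Van den Broeck, Phys. Rev. E **51**, 6309 (1995).

[6] E. Barkai and I. Kanter, Europhys. Lett. **14**, 107 (1991).

[7] T. Hosaka, Y. Kabashima and H. Nishimori, Phys. Rev. E **66**, 066126 (2002).

[8] B. Aubin, W. Perkins and L. Zdeborová, arXiv:1901.00314; W. Perkins and C. Xu, STOC 2021; E. Abbe, S. Li and A. Sly, FOCS 2021.

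[9] OpenAI, *The free energy of the Ising random perceptron*, preprint, github.com/openai/math (2026).

[10] A. Engel and M. Weigt, Phys. Rev. E **53**, R2064 (1996); S. Mertens and A. Engel, Phys. Rev. E **55**, 4478 (1997).

[11] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014), Chaps. 9 and 10.

[12] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576; B. Huang and M. Sellke, *A constructive proof of the spherical Parisi formula*, arXiv:2311.15495.

[13] K. Marton, IEEE Trans. Inf. Theory **32**, 445 (1986).

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Lemma 6.3 and Theorem 4.12.

[15] J. Spencer, Trans. Amer. Math. Soc. **289**, 679 (1985); L. Lovász, J. Spencer and K. Vesztergombi, Eur. J. Combin. **7**, 151 (1986).

[16] J. H. Kim and J. R. Roche, J. Comput. Syst. Sci. **56**, 223 (1998); M. Talagrand, Random Struct. Algorithms **15**, 436 (1999).

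[17] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, arXiv:1708.03395.

[18] G. Kindler and R. O'Donnell, *Gaussian noise sensitivity and Fourier tails*, CCC 2012.
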